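# Optimal Prediction on a Labeled Graph, Order by Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix a weighted graph and a distribution over the orders in which its nodes are presented, such as a single known order or the uniformly random order. We show that one linear program gives, within a universal constant factor, the minimax number of prediction mistakes against labelings of bounded expected cutsize. This number is achieved by the nearest neighbor rule in a random metric that can be drawn in polynomial time. The result also holds for directed graphs and hypergraphs. On undirected graphs it holds under a strict cutsize budget, up to an additive $\mathcal O(\log n)$.

## 1 Introduction

In online node classification, a learner who knows a graph is shown its nodes one at a time, and must guess each label before seeing it. The graph helps when few edges join nodes with different labels. Mistake bounds are therefore stated in terms of the *cutsize*, the total weight of such edges. Cesa-Bianchi, Gentile and Vitale [4] found the best possible bound, up to a constant factor, for each unweighted tree. They handled other graphs through a random spanning tree, with a bound that carries a logarithmic factor.

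Their lower bound depends on a carefully chosen presentation order, and the order matters as much as the graph. A line with one cut edge costs $\mathcal O(1)$ mistakes when scanned from one end, and order $\log n$ mistakes when shown by repeated bisection. In applications the order is often a fixed schedule, a random shuffle, or the output of a crawler that can be simulated. We therefore ask for the optimal number of mistakes on *each graph under each distribution of orders*.

We answer this question up to a universal constant, for all weighted graphs, directed graphs and hypergraphs. The answer is the largest expected cost of joining every node to its nearest predecessor, over all metrics that respect the cutsize budget. The optimal learner draws a metric before seeing any label, and then copies the label of the nearest revealed node. It matches, within a constant factor, every mistake bound that is concave in the cutsize and is achieved by any algorithm. This includes algorithms that have unlimited computing time and are told the whole order in advance.

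The difficulty is the lower bound, which must turn an arbitrary metric into a hard random labeling. Embedding the metric into cuts can lose a factor $\log n$ [19]. We instead show that at most places and scales a finite metric space looks like a line, and that a single Lipschitz function is a coordinate for all these lines at once. The exceptions are paid for by the minimum spanning tree. Our adversary runs a binary search on this coordinate, and lets the search branch whenever the undecided nodes fall into separate groups.

Our upper bounds need the order to be drawn independently of the labeling, from a distribution the learner can sample. They do not cover the hidden adversarial order of [4], although our lower bounds do.

### 1.1 Related work

Write $\Phi$ for the cutsize. The graph Perceptron [14] makes $\mathcal O(1+\Phi R_G)$ mistakes, where $R_G$ is the resistance diameter. Nearest neighbor on a linearized spanning tree [12] makes $\mathcal O(1+\Phi\log n)$ mistakes on unweighted graphs, and $p$-seminorm interpolation [11] trades off between such bounds. Random spanning trees replace $\Phi$ by the resistance-weighted cutsize [4], and are optimal in that parameter up to logarithmic factors [5]. Weighted trees are treated in [24], and [13] gives an algorithm for general graphs that is optimal on trees. Directed cuts are studied in [8]. Prediction with a known order was introduced in [3]. We know of no earlier guarantee that is optimal for each order distribution, even on trees.

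Closest to our algorithm is that of Fakcharoenphol and Kijsirikul [6]. They route each node to an earlier one, as in the multicast problem of [2], and copy the label found there. They ask for lower bounds and for an optimal algorithm on general graphs. Section 6 shows that, for each fixed order, their reduction loses only a constant factor.

Choosing a random structure by playing a game against edge lengths is an idea from [1, 21]. Our objective is the cost of the greedy online Steiner tree [15]. Lemma 3 is in the spirit of Jones's traveling salesman theorem [16] and its metric versions [22, 7], but assumes no regularity of the space. Its proof uses farthest-first traversal [9], walks that respect nets (see [10]), and a light tree reminiscent of [17].

### 1.2 Preliminaries

A graph $G$ has a set $V$ of $n\ge2$ nodes and a list of edges. An edge $e$ has a weight $w_e>0$, a nonempty set $T_e$ of tails, and a nonempty set $H_e$ of heads. A labeling $\boldsymbol y\in\{-1,+1\}^V$ **cuts** $e$ if $y_a=+1$ and $y_b=-1$ for some $a\in T_e$ and $b\in H_e$. The cutsize $\Phi(\boldsymbol y)$ is the total weight of the cut edges. An undirected edge has $T_e=H_e=\{a,b\}$, an arc has one tail and one head, and a hyperedge has $T_e=H_e$.

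Let $\mathcal D$ be a distribution over orders $\pi=(i_1,\dots,i_n)$ of $V$. The adversary fixes $\boldsymbol y$, an order is drawn from $\mathcal D$, and at step $t$ the learner predicts $y_{i_t}$ and then observes it. Let $m(A,\mathcal D,\boldsymbol y)$ be the expected number of mistakes of a possibly randomized algorithm $A$. Define

$$\mathrm{OPT}(G,\mathcal D,K)=\inf_A\max_{\Phi(\boldsymbol y)\le K}m(A,\mathcal D,\boldsymbol y),\qquad \overline{\mathrm{OPT}}(G,\mathcal D,K)=\inf_A\sup_{\mathbb E\Phi(\boldsymbol y)\le K}\mathbb E\,m(A,\mathcal D,\boldsymbol y).$$

The supremum is over random labelings independent of $\pi$. Both infima include algorithms that see all of $\pi$ in advance.

A **metric** on $V$ takes values in $[0,1]$ and may vanish on distinct nodes. We write $B(v,r)$ for closed balls and $\mathrm{MST}(d)$ for the length of a minimum spanning tree of $(V,d)$. Given an order and a node $v\ne i_1$, let $r_v$ be the distance from $v$ to the nearest earlier node, and let

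$$N(d,\pi)=\sum_{v\ne i_1}r_v .$$

All constants hidden by $\mathcal O$, $\Omega$ and $\Theta$ are universal.

## 2 Lower bounds

Let $d$ be a metric, and let $\boldsymbol x\in[0,1]^V$ be 1-Lipschitz, that is, $|x_a-x_b|\le d(a,b)$ for all $a,b$. For nonempty $T,H\subseteq V$ put

$$\ell(T,H)=\tfrac12\max_{a\in T,\,b\in H}\big(d(a,b)+x_a-x_b\big).$$

Let $\mathcal P_K$ be the set of metrics $d$ for which some such $\boldsymbol x$ satisfies $\sum_e w_e\,\ell(T_e,H_e)\le K$. This set is a convex polytope. For undirected graphs one may take $\boldsymbol x=\boldsymbol 0$, and the condition becomes $\sum_e w_e\,d(e)\le 2K$. Define

$$\mathrm{LB}(G,\mathcal D,K)=1+\max_{d\in\mathcal P_K}\mathbb E_{\pi\sim\mathcal D}\,N(d,\pi).$$

Since $N$ is a sum of minima of coordinates of $d$, this is a linear program. The next theorem rounds it with constant loss.

**Theorem 1** *There is a universal constant $c>0$ such that, for every metric $d$ and every 1-Lipschitz $\boldsymbol x\in[0,1]^V$, some random labeling has both of the following properties.*

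*(a) It cuts each pair $(T,H)$ with probability at most $\ell(T,H)$.*

*(b) For every order $\pi$, every algorithm makes in expectation at least $c$ mistakes on $i_1$, and at least $c\,N(d,\pi)$ mistakes on the other nodes.*

The labeling does not depend on the order. Applying the theorem to a maximizer in the definition of LB gives our main lower bound.

**Corollary 2** *For all $G$, $\mathcal D$ and $K\ge0$, we have $\overline{\mathrm{OPT}}(G,\mathcal D,K)\ge c\,\mathrm{LB}(G,\mathcal D,K)$.*

We now construct the labeling. Fix $\varepsilon=2^{-17}$. Given a function $\psi:V\to\mathbb R$ and an order, call a node $v\neq i_1$ **flat** if

$$d(u,u')\le 10\,|\psi(u)-\psi(u')|+\varepsilon r_v\qquad\text{for all }u,u'\in B(v,r_v/16). \tag{1}$$

Near a flat node, the space resembles a subset of a line with coordinate $\psi$. The following lemma is proved in the appendix.

**Lemma 3** *For every metric $d$ there is a 1-Lipschitz function $\psi:V\to[0,1]$ such that, for every order, the sum of $r_v$ over the nodes that are not flat is $\mathcal O(\mathrm{MST}(d))$.*

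The adversary takes this $\psi$ and draws $\alpha,\sigma$ independently and uniformly from $[0,1/2)$. It gives each node the **height**

$$f(v)=\tfrac14\big(x_v+\alpha\psi(v)\big)+\sigma\in[0,1).$$

A **slab** of level $j\ge0$ is an interval $[k2^{-j},(k+1)2^{-j})$ with $k$ an integer. At level $j$, link two nodes if their heights lie in the same slab and their distance is at most $32\cdot2^{-j}$. The connected components are the **cells** of level $j$, and $C_j(v)$ is the one containing $v$. Each cell of level $j+1$ lies inside a cell of level $j$. Regarding cells of different levels as distinct, we obtain a rooted tree of cells.

Every cell $C$ receives an independent fair coin $\xi(C)\in\{0,1\}$. Node $v$ gets the threshold

$$\theta_v=\sum_{j\ge0}\xi(C_j(v))\,2^{-j-1},$$

and $y_v=+1$ if and only if $f(v)>\theta_v$. We call $\boldsymbol y$ the **branching labeling**. If each slab holds a single cell, this is a random binary search, like the dichotomic strategy of [4]. In general, separate cells continue the search independently.

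Fix $\alpha$ and $\sigma$, and let $C$ be a cell of level $j$. The following facts hold outside a null event.

- The coins of the proper ancestors of $C$ place the thresholds of all its nodes in one slab of level $j$. Call $C$ **live** if this slab also contains their heights, which has probability $2^{-j}$. If $C$ is not live, all its nodes have the same label.
- Call a coin **outer** unless it belongs to $C$ or to a descendant of $C$. The outer coins determine whether $C$ is live, and they determine all labels outside $C$. Given these coins, a node $v$ of a live $C$ is labeled $+1$ with probability equal to the fractional part of $2^jf(v)$.

The next lemma, also proved in the appendix, bounds the cutsize.

**Lemma 4** *For all $\alpha$ and $\sigma$, the branching labeling cuts $(T,H)$ with probability at most $6\,\ell(T,H)$.*

To count mistakes, fix an order. An **$s$-chain** from $v$ is a sequence of nodes that starts at $v$, has consecutive distances at most $32s$, and satisfies $|f(u)-f(v)|<s$ at each of its nodes $u$. For $v\ne i_1$, let $s_v$ be the largest $s\in\{1/2,1/4,\dots\}$ such that no $s$-chain from $v$ reaches an earlier node. Set $s_v=0$ if there is no such $s$. Note that $s_v$ does not depend on $\sigma$. If $s_v=2^{-j}$, then $v$ is the first node of $C_j(v)$ to be presented.

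**Lemma 5** *For every order, $\mathbb E_\alpha\sum_{v\ne i_1}s_v=\Omega(N(d,\pi))$.*

**Proof:** Let $b_v$ be the least $b$ such that $v$ can reach an earlier node by steps of length at most $b$. No $s$-chain with $32s<b_v$ reaches an earlier node, so $s_v\ge b_v/64$. Now link all pairs at distance at most $b$. The nodes with $b_v>b$ are exactly the first nodes of the components not containing $i_1$. By Kruskal's algorithm, their number equals the number of minimum spanning tree edges longer than $b$. Integrating over $b$ gives $\sum_vb_v=\mathrm{MST}(d)$, and hence

$$\sum_v s_v\ge \mathrm{MST}(d)/64 .\tag{2}$$

Next let $v$ be flat with $r=r_v>0$, and let $s$ be the power of two in $(\varepsilon r/64,\varepsilon r/32]$. Define

$$U^\pm=\Big\{u\in B(v,r/16)\,:\ \tfrac r{320}\le\pm\big(\psi(u)-\psi(v)\big)\le\tfrac r{320}+\varepsilon r\Big\}.$$

By (1), each of these two sets has diameter at most $11\varepsilon r$. Choose a representative of each nonempty one, independently of $\alpha$.

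Suppose an $s$-chain from $v$ reaches an earlier node. Its steps have length at most $\varepsilon r$, and it leaves $B(v,r/16)$. The node $u$ just before its first exit has $d(u,v)>r/16-\varepsilon r$, so (1) gives $|\psi(u)-\psi(v)|\ge r/320$. Since $\psi$ changes by at most $\varepsilon r$ per step, the chain meets $U^+$ or $U^-$.

Let $z$ be the representative of a set that the chain meets. As $f$ is $\frac38$-Lipschitz, $|f(z)-f(v)|\le s+\frac{33}8\varepsilon r\le5\varepsilon r$. That is,

$$\big|x_z-x_v+\alpha\big(\psi(z)-\psi(v)\big)\big|\le20\,\varepsilon r .$$

Because $|\psi(z)-\psi(v)|\ge r/320$, this confines $\alpha$ to an interval of length at most $12800\,\varepsilon$. There are at most two representatives, so such a chain exists with probability at most $51200\,\varepsilon<1/2$. Thus $\mathbb E_\alpha s_v\ge\varepsilon r_v/128$ for every flat node. The other nodes are accounted for by Lemma 3 and (2). ■

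**Proof of Theorem 1:** Use the branching labeling with probability $1/6$, and a uniformly random constant labeling otherwise. Part (a) follows from Lemma 4. The first node is mispredicted with probability at least $5/12$.

Now consider the branching labeling and a node $v$ with $s_v=2^{-j}$. Let $p_v$ be the fractional part of $2^jf(v)$. The outer coins of $C_j(v)$ determine all earlier labels. Hence, given $\alpha$ and $\sigma$, any algorithm errs on $v$ with probability at least $s_v\min\{p_v,1-p_v\}$. Given $\alpha$, the number $p_v$ is uniform on $[0,1)$, so this bound averages to $s_v/4$. Lemma 5 gives (b). ■

On undirected graphs the adversary can also be made to respect the budget with certainty. The proof is in the appendix.

**Theorem 6** *For every weighted undirected graph $G$ and all $\mathcal D$ and $K\ge0$, we have $\mathrm{LB}(G,\mathcal D,K)=\mathcal O\big(\mathrm{OPT}(G,\mathcal D,K)+\log n\big)$.*

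The additive term is needed. On an unweighted line with $K=1/2$ and the bisection order, $\mathrm{OPT}\le1$ while $\mathrm{LB}=\Omega(\log n)$. The theorem does not extend to hypergraphs, as a single hyperedge $V$ of weight $2K$ shows.

## 3 The optimal graph algorithm

For a metric $d$, let $\mathrm{NN}_d$ be the rule that guesses arbitrarily on $i_1$, and afterwards copies the label of the $d$-nearest revealed node, breaking ties by index. We view metrics as vectors indexed by unordered pairs of distinct nodes. Let $\boldsymbol g(d,\pi)$ be the indicator vector of the $n-1$ pairs along which $\mathrm{NN}_d$ copies under order $\pi$.

Our algorithm rehearses on simulated orders, without any labels. It lengthens the pairs it has relied on, as far as the budget allows, so that later rehearsals rely on other pairs.

> **Algorithm ORDEROPT**
>
> **Parameters:** graph $G$, sampler for $\mathcal D$, budget $K$, integer $S\ge n^3$.
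>
> 1. **For** $t=1,\dots,S$:
>    - let $d_t$ be the Euclidean projection of $\frac1{2n}(\boldsymbol g_1+\dots+\boldsymbol g_{t-1})$ onto $\mathcal P_K$;
>    - draw a fresh order $\pi_t\sim\mathcal D$ and set $\boldsymbol g_t=\boldsymbol g(d_t,\pi_t)$.
> 2. Draw $d$ uniformly from $d_1,\dots,d_S$.
> 3. Predict the actual sequence with $\mathrm{NN}_d$.

## 4 Mistake bound analysis

**Theorem 7** *Against any random labeling with $\mathbb E\,\Phi(\boldsymbol y)\le K$, ORDEROPT makes at most $\mathrm{LB}(G,\mathcal D,K)+1$ mistakes in expectation. Consequently, for all $G$, $\mathcal D$ and $K$,*

$$\overline{\mathrm{OPT}}(G,\mathcal D,K)=\Theta\big(\mathrm{LB}(G,\mathcal D,K)\big).$$

**Proof:** Let $d_{\boldsymbol y}(a,b)$ be $1$ if $y_a\ne y_b$, and $0$ otherwise. With this metric and $x_v=(1+y_v)/2$, the quantity $\ell(T_e,H_e)$ is the indicator that $\boldsymbol y$ cuts $e$. Since $\ell$ is convex in $(d,\boldsymbol x)$, the metric $\bar d=\mathbb E\,d_{\boldsymbol y}$ lies in $\mathcal P_K$. Under order $\pi$, the rule $\mathrm{NN}_d$ makes at most $1+\langle\boldsymbol g(d,\pi),d_{\boldsymbol y}\rangle$ mistakes.

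Step 1 is follow-the-regularized-leader with regularizer $\|d\|^2/(2\eta)$ and $\eta=1/(2n)$. Its standard guarantee [23, Section 2] is that, for any sequence $\boldsymbol g_1,\dots,\boldsymbol g_S$ and any $d^*\in\mathcal P_K$,

$$\sum_t\langle\boldsymbol g_t,d^*-d_t\rangle\le\frac{\|d^*\|^2}{2\eta}+\eta\sum_t\|\boldsymbol g_t\|^2 .$$

The right side is at most $n^3/2+S/2\le S$. Since $\langle\boldsymbol g_t,d_t\rangle=N(d_t,\pi_t)$, we obtain

$$\frac1S\sum_t\langle\boldsymbol g_t,d^*\rangle\le\widehat N+1,\qquad\text{where }\ \widehat N=\frac1S\sum_tN(d_t,\pi_t).\tag{3}$$

Each $\pi_t$ is independent of $d_t$, and so $\mathbb E\widehat N\le\mathrm{LB}-1$. For the same reason, the left side of (3) with $d^*=\bar d$ has expectation equal to the expected number of mistakes after the first node. This proves the first claim, and Corollary 2 gives the second. ■

On undirected graphs the same upper bound holds for any set of labels, since $d_{\boldsymbol y}$ still satisfies $\sum_ew_e\,d_{\boldsymbol y}(e)=\Phi(\boldsymbol y)$.

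### 4.1 Comparison to earlier bounds

On the unweighted square grid, the Perceptron and random spanning tree bounds of Section 1.1 are of order $K\log n$. In contrast, $\mathrm{LB}=\mathcal O(K+1)$ for every $\mathcal D$, as we now check when the side is a power of two.

Fix $d\in\mathcal P_K$. Pick an independent uniform node in each dyadic square, and link it to the node picked in the parent square. Let $L_k$ be the total length of the links whose parent square has side $2^k$. Bounding each link by a row-then-column path gives $\mathbb E L_k=\mathcal O(2^{-k}K)$.

For $s>0$, delete at each level $k\ge1$ the links of length at least $s2^{-k/2}/5$. The remaining components have diameter less than $s$. So the number of nodes with $r_v\ge s$ is at most the number of deleted links. Integrating over $s$ gives $N(d,\pi)\le5\sum_k2^{k/2}\,\mathbb EL_k=\mathcal O(K)$.

Unlike the earlier algorithms, ORDEROPT uses $\mathcal D$, and this cannot be avoided. On a line with $K=1$, consider an order that performs a binary search for one edge and then scans the other nodes from left to right. A learner who knows this order needs $\mathcal O(\log\log n)$ mistakes, by halving on the search nodes and copying the left neighbor afterwards. If the edge is random, hidden and cut, every learner makes $\Omega(\log n)$ expected mistakes.

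## 5 Efficient implementation

Assume that the weights are rational. The polytope $\mathcal P_K$ has a linear description of polynomial size in the variables $d$, $\boldsymbol x$, and one upper bound on each $\ell(T_e,H_e)$. Each projection is thus a convex quadratic program of polynomial bit size, solvable in polynomial time [18]. After step 2, a prediction takes $\mathcal O(n)$ comparisons. It remains to remove the parameter $K$.

**Theorem 8** *There is a polynomial-time algorithm ORDEROPT+ that, given only $G$ and a sampler for $\mathcal D$, satisfies*

$$m(\text{ORDEROPT+},\mathcal D,\boldsymbol y)\le21\,\mathrm{LB}\big(G,\mathcal D,\Phi(\boldsymbol y)\big)\qquad\text{for every }\boldsymbol y .$$

**Proof:** Consider the budgets $0,w_{\min},2w_{\min},4w_{\min},\dots$, up to the first that is at least the total weight. Their number $J$ is polynomial in the input size. For each budget $K$, run steps 1 and 2 with $S=Jn^3$, and record the value $\widehat N_K$ from (3).

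For $b=1,\dots,n$, let $K(b)$ be the largest budget with $\widehat N_K\le b$. If it exists, let expert $b$ be the nearest neighbor rule drawn for $K(b)$. Combine the experts by Weighted Majority [20], with initial weights $2^{-b}$ that are halved after each error. The total weight starts below $1$, and each mistake of the vote removes at least a quarter of it. So if expert $b$ makes $M_b$ mistakes, the vote makes at most $3(M_b+b)$.

Let $K^*$ be the least budget with $K^*\ge\Phi(\boldsymbol y)$, so that $K^*\le2\Phi(\boldsymbol y)$. Let $b=\lfloor\widehat N_{K^*}\rfloor+1$. Halving $d$ and $\boldsymbol x$ maps $\mathcal P_{2K}$ into $\mathcal P_K$, and hence

$$\mathbb E\,b\le\mathrm{LB}(G,\mathcal D,K^*)\le2\,\mathrm{LB}(G,\mathcal D,\Phi(\boldsymbol y)).$$

For the run with budget $K$, put

$$\zeta_K=\frac1S\sum_t\Big(\mathbb E_\pi\langle\boldsymbol g(d_t,\pi),d_{\boldsymbol y}\rangle-\langle\boldsymbol g_t,d_{\boldsymbol y}\rangle\Big).$$

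This is an average of martingale differences bounded by $n$. Therefore $\mathbb E\max_K|\zeta_K|\le\sqrt{Jn^2/S}\le1$.

Since $K(b)\ge K^*$, inequality (3) applies to the run with budget $K(b)$ and $d^*=d_{\boldsymbol y}$. Given the rehearsals, the expectation of $M_b$ is then at most $2+b+\zeta_{K(b)}$. The vote thus makes at most $3(2\,\mathbb Eb+3)$ expected mistakes, and the claim follows from $\mathrm{LB}\ge1$. ■

**Corollary 9** *Suppose some algorithm $A$, possibly one that sees the order in advance, satisfies $m(A,\mathcal D,\boldsymbol y)\le F(\Phi(\boldsymbol y))$ for all $\boldsymbol y$, where $F$ is concave and nondecreasing. Then ORDEROPT+ makes $\mathcal O(F(\Phi(\boldsymbol y)))$ expected mistakes on every $\boldsymbol y$. On undirected graphs it also makes $\mathcal O\big(\mathrm{OPT}(G,\mathcal D,\Phi(\boldsymbol y))+\log n\big)$ expected mistakes.*

**Proof:** Jensen's inequality gives $\overline{\mathrm{OPT}}(G,\mathcal D,K)\le F(K)$. Combine Theorem 8 with Corollary 2 for the first claim, and with Theorem 6 for the second. ■

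## 6 Application to low-congestion routing

Let $G$ be connected and undirected, and fix an order $\pi$. Each node other than $i_1$ must send its own unit of flow to earlier nodes. Let $\mathrm{cong}(G,\pi)$ be the least $\lambda$ for which this can be done with total load at most $\lambda w_e$ on every edge $e$. Let $\mathrm{slope}(G,\pi)$ be the infimum of all $\lambda$ for which some algorithm makes at most $\lambda\Phi(\boldsymbol y)$ expected mistakes after the first node, for every $\boldsymbol y$.

**Corollary 10** *For every such $G$ and $\pi$, $\ \mathrm{slope}(G,\pi)\le\mathrm{cong}(G,\pi)=\mathcal O(\mathrm{slope}(G,\pi))$.*

**Proof:** The first inequality is the argument of [6]. Copy the label at the end of a random flow path, and charge each mistake to a cut edge on that path.

For the second, linear programming duality gives a shortest-path metric $d$, which we scale into $[0,1]$, such that $N(d,\pi)\ge\mathrm{cong}(G,\pi)\sum_ew_e\,d(e)>0$. Theorem 1 with $\boldsymbol x=\boldsymbol 0$ gives $c\,N(d,\pi)\le\frac12\,\mathrm{slope}(G,\pi)\sum_ew_e\,d(e)$. ■

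In particular, suppose that each node can split its unit demand among earlier nodes so that no cut is overloaded. Then a possibly different split can be routed with constant congestion. For general multicommodity demands, the gap between cuts and flows is $\Theta(\log n)$ [19].

## 7 Further research

Our constants are large and our polynomial running time is high, and we have not tried to optimize either. It would be useful to draw the metric in nearly linear time. We also leave open whether the maximum of LB over single orders, after taking the concave envelope in $K$, determines the minimax bound for a hidden adversarial order. Finally, our lower bound assumes that every node is eventually presented, and the case of a small random sample of nodes seems to need other ideas.

## A Proofs

**Proof of Lemma 3:** Merge nodes at distance zero. This changes neither $\mathrm{MST}(d)$ nor the nonzero values $r_v$.

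*Step 1: the coordinate.* Starting from any node $o$, repeatedly select a node farthest from those already selected. Let $\rho(b)$ be the distance from $b$ to the nodes selected before it, with $\rho(o)=\infty$. Distinct nodes satisfy

$$d(a,b)\ge\min\{\rho(a),\rho(b)\}.\tag{4}$$

Also, for each $s>0$, every node is at distance less than $s$ from some node with $\rho\ge s$.

Call a step from $a$ to $b$ *admissible* if $d(a,b)\le3\rho(b)$. Let $h(b)$ be the least length of an admissible walk from $o$ to $b$.

Given $a\ne b$ at distance $D$, choose nodes $b_k$, $k\ge0$, with $\rho(b_k)\ge2^{-k}D>d(b_k,b)$. Then $b_k=b$ for large $k$. The walk $a,b_0,b_1,\dots$ is admissible and has length at most $2D+\sum_{k\ge1}3\cdot2^{-k}D=5D$. Hence $h$ is 5-Lipschitz, and $d(o,b)\le h(b)\le5$. We set $\psi=h/5$.

*Step 2: $h$ rises around each node.* Say that $a\ne b$ is *below* $b$ if $h(b)-h(a)\ge d(a,b)/2$. For $b\ne o$, the *parent* of $b$ is a nearest node below $b$, and $p(b)$ is its distance from $b$. Both $o$ and the predecessor of $b$ on a shortest admissible walk are below $b$. Thus $p(b)\le d(o,b)$ and $p(b)\le3\rho(b)$. We claim that

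$$h(u)\ge h(b)+d(u,b)\qquad\text{for all }u\in B(b,p(b)/16).\tag{5}$$

Write $p=p(b)$. We may assume $h(u)\le h(b)+p/16$, as otherwise (5) is immediate. Read a shortest admissible walk to $u$ backwards, as $u=u_0,u_1,\dots,o$, and let $\lambda_k$ be its length from $u_k$ to $u$. Then

$$h(u_k)=h(u)-\lambda_k\qquad\text{and}\qquad d(u_k,b)\le\lambda_k+p/16 .$$

The whole walk has length at least $15p/16$, so there is a first $k\ge1$ with $\lambda_k\ge3p/16$. For this $k$,

$$h(b)-h(u_k)\ge\lambda_k-\tfrac p{16}\ge\tfrac12\big(\lambda_k+\tfrac p{16}\big)\ge\tfrac12\,d(u_k,b).$$

The left side is positive, so $u_k$ is below $b$ and $d(u_k,b)\ge p$. On the other hand, $d(u_{k-1},b)<p/4$. The admissible step from $u_k$ to $u_{k-1}$ is therefore longer than $3p/4$, which gives $\rho(u_{k-1})>p/4$. Since also $\rho(b)\ge p/3$, inequality (4) forces $u_{k-1}=b$. The walk passes through $b$, and (5) follows.

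*Step 3: the tree of parents is light.* Fix a minimum spanning tree. For real $\theta$, delete those of its edges $\{u,u'\}$ for which

$$\min\{h(u),h(u')\}<\theta\le\max\{h(u),h(u')\}+d(u,u').$$

Each edge is deleted for a set of $\theta$ of measure at most $6\,d(u,u')$.

Suppose $b\neq o$ and $h(b)<\theta<h(b)+p(b)/16$. Let $W=\{u\in B(b,p(b)/16):h(u)<\theta\}$. If $u\in W$ and the tree edge $\{u,u'\}$ survives, then $h(u')<\theta$, and by (5),

$$d(b,u')\le h(u)-h(b)+d(u,u')<\theta-h(b)<p(b)/16 .$$

So the component of $b$ stays inside $W$. This component avoids $o$, and by (5) the node $b$ is its unique minimizer of $h$. The number of such nodes $b$ is thus at most the number of deleted edges. Integrating over $\theta$ gives

$$\sum_{b\ne o}p(b)\le96\,\mathrm{MST}(d).$$

Let $Z_\theta$ consist of $o$ and all $b\ne o$ with $h(\text{parent of }b)\le\theta<h(b)$. Since $h$ is 5-Lipschitz,

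$$\int_{\mathbb R}\big(|Z_\theta|-1\big)\,\mathrm d\theta\le480\,\mathrm{MST}(d).\tag{6}$$

If $h(u)>\theta$, follow parents from $u$ to the last node $z$ with $h(z)>\theta$. Then

$$z\in Z_\theta\qquad\text{and}\qquad d(u,z)\le2\big(h(u)-\theta\big).\tag{7}$$

*Step 4: counting the nodes that are not flat.* Fix an order. Let $v$ not be flat, and put $r=r_v>0$. There are $u,u'\in B(v,r/16)$ with $d(u,u')>2|h(u)-h(u')|+\varepsilon r$. Let $I_v$ be the open interval of length $\varepsilon r/8$ whose right endpoint is $\min\{h(u),h(u')\}$. For $\theta\in I_v$, (7) gives $z,z'\in Z_\theta$ with

$$d(u,z)+d(u',z')\le2|h(u)-h(u')|+\varepsilon r/2<d(u,u')-\varepsilon r/2 .$$

Hence $d(z,z')>\varepsilon r/2$. Since $d(u,u')\le r/8$, both $z$ and $z'$ are within $3r/16$ of $v$.

Fix $\theta$, and let $P(s)$ be the largest size of a subset of $Z_\theta$ with pairwise distances at least $s$. For a power of two $R$, consider the nodes $v$ that are not flat and have $\theta\in I_v$ and $R\le r_v<2R$. They are pairwise at least $R$ apart, so the open balls of radius $R/2$ around them are disjoint. Each ball contains its pair $z,z'$ within $3R/8$ of its center.

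Take a set attaining $P(R)$. It has at most one point in each ball. Remove these points and insert all the pairs $z,z'$. The resulting set has pairwise distances at least $\varepsilon R/2=2^{-18}R$. So the number of nodes under consideration is at most $P(2^{-18}R)-P(R)$.

Summing over $R$, at most $18(|Z_\theta|-1)$ of the intervals $I_v$ contain $\theta$. Integrating and using (6),

$$\frac\varepsilon8\sum_{v\text{ not flat}}r_v\le18\cdot480\,\mathrm{MST}(d).\qquad■$$

**Proof of Lemma 4:** Let $\delta=2^{-j}\ge\ell(T,H)/2$, with $j\ge0$. For $a\in T$ and $b\in H$,

$$f(a)-f(b)\le\tfrac14\big(x_a-x_b+\tfrac12d(a,b)\big)\le\delta-\tfrac18d(a,b).\tag{8}$$

So if the heights of $a$ and $b$ share a slab of level $k\le j$, then $d(a,b)\le16\cdot2^{-k}$, and the two nodes share a cell of that level.

Suppose $y_a=+1$ and $y_b=-1$. We claim that $f(a)>f(b)-\delta$, and that $C_j(a)$ or $C_j(b)$ is live. This is clear if the heights share a slab of level $j$.

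Otherwise, consider the smallest slab they share. Its midpoint $\mu$ separates the two heights. The common cell of $a$ and $b$ at that level is live, and its coin puts $\theta_a$ and $\theta_b$ on the same side of $\mu$. If both are above $\mu$, then

$$f(b)<\mu\le\theta_a<f(a)\le f(b)+\delta .$$

So $\theta_a$ and $f(a)$ both lie in $[\mu,\mu+\delta)$, and $C_j(a)$ is live. If both are below $\mu$, then $\mu-\delta\le f(b)\le\theta_b<\mu\le f(a)$, and $C_j(b)$ is live. This proves the claim.

Let $b_0$ be a lowest node of $H$. By (8), the nodes $a\in T$ with $f(a)>f(b_0)-\delta$ have heights at most $f(b_0)+\delta$ and lie within distance $16\delta$ of $b_0$. They therefore occupy at most three slabs of level $j$, and one cell in each. Symmetrically, if $a_0$ is a highest node of $T$, the nodes $b\in H$ with $f(b)<f(a_0)+\delta$ occupy at most three cells.

By the claim, $(T,H)$ is cut only if one of these six cells is live, which has probability at most $6\delta$. If $\ell(T,H)>0$, choose $\delta<\ell(T,H)$. Otherwise let $\delta\to0$. ■

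**Proof of Theorem 6:** For $K=0$ this is Corollary 2, so let $K>0$. Take a maximizer $d\in\mathcal P_K$, set $\boldsymbol x=\boldsymbol 0$, and draw $\alpha,\sigma$ as before. We condition on $\alpha,\sigma$ until the last step. By Lemma 4, the branching labeling has $\mathbb E\,\Phi(\boldsymbol y)\le6K$. We will break it into cheap pieces and combine independent pieces. Products of labelings are taken coordinatewise, so that $\Phi(\boldsymbol z\boldsymbol z')\le\Phi(\boldsymbol z)+\Phi(\boldsymbol z')$.

*The adversary.* For a cell $C$, let $\Phi_C$ be the weight of the edges cut by $\boldsymbol y$ that have an endpoint in $C$. Draw $\tau$ uniformly from $[0,K/4]$. Select each cell $D$ that has $\Phi_D\le\tau$ and has no proper ancestor with this property. The selected cells are disjoint.

Let $\boldsymbol y^D$ have least cutsize among the labelings that agree with $\boldsymbol y$ outside $D$, with ties broken lexicographically. The *piece* of $D$ is the labeling $\boldsymbol y\boldsymbol y^D$. Its cutsize is at most $2\Phi_D\le K/2$. Let $\nu(\boldsymbol z)$ be the expected number of selected cells whose piece is $\boldsymbol z$. An edge touches at most two selected cells, so

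$$\sum_{\boldsymbol z}\nu(\boldsymbol z)\,\Phi(\boldsymbol z)\le24K.\tag{9}$$

The adversary draws a Poisson process of labelings with intensity $\nu/96$. It plays their product if this has cutsize at most $K$, and a constant labeling otherwise.

*Uncertainty in one piece.* Fix an order. Call $v$ *useful* if $s_v=2^{-j}>0$ and $p_v\in[1/4,3/4]$, with $p_v$ as in the proof of Theorem 1. For such a node let $C=C_j(v)$. Let $q_v$ be the probability that $C$ is live and the conditional expectation of $\Phi_C$ given the outer coins is at most $K/128$. By Markov's inequality,

$$q_v\ge s_v-\min\{s_v,\ 128\,\mathbb E\Phi_C/K\}.$$

Distinct nodes $v$ give distinct cells $C$, and the cells of one level satisfy $\sum_C\mathbb E\Phi_C\le12K$. Therefore

$$\sum_{v\text{ useful}}(s_v-q_v)\le\sum_{j\ge1}\min\{n2^{-j},1536\}=\mathcal O(\log n).\tag{10}$$

Condition on outer coins for which the event defining $q_v$ holds. By Markov's inequality again, each of the two events $E^\pm=\{y_v=\pm1,\ \Phi_C\le K/16\}$ has probability at least $1/8$. Thin them so that each has probability exactly $1/8$. On either event, $\tau'=\tau-\Phi_C$ has density $4/K$ on $[0,3K/16]$, and we keep only this range of $\tau'$.

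For every ancestor $D$ of $C$, the difference $\Phi_D-\Phi_C$ is determined by the outer coins. Since $\tau'\ge0$, either $C$ or one of its ancestors is selected, and the outer coins and $\tau'$ determine which cell $D$ this is. They also determine $\boldsymbol y^D$, and hence the values of the piece of $D$ on all nodes earlier than $v$. Its value at $v$ is opposite on $E^+$ and $E^-$.

It follows that $\nu\ge\nu_v$ for some measure $\nu_v$ of total mass $2\cdot\frac18\cdot\frac34\,q_v=\frac3{16}q_v$, under which the label of $v$ is uniform given the earlier labels.

*Uncertainty in the product.* Split the Poisson process into independent parts with intensities $\nu_v/96$ and $(\nu-\nu_v)/96$. The first has exactly one point with probability $\Omega(q_v)$. By (9) and Markov's inequality, the points of the second have total cutsize at most $K/2$ with probability at least $1/2$. When both events occur, the product is played, and its label at $v$ is uniform given its earlier labels. So every algorithm errs on $v$ with probability $\Omega(q_v)$.

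Finally, sum over $v$ using (10), and average over $\sigma$, $\alpha$ and $\pi\sim\mathcal D$. Given $\alpha$ and $\pi$, each node with $s_v>0$ is useful with probability $1/2$. By Lemma 5, the expected number of mistakes is at least $\Omega(\mathbb E_\pi N(d,\pi))-\mathcal O(\log n)$, which proves the theorem. ■
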